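\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rQ}{\rho_{0,\mathcal{Q}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\en}{end}

\title{Quadratic Bounds for Almost Sure Stability of Stochastic Switched
Systems: Tight NP-Hardness of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

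\begin{abstract}
Della Rossa and Jungers bound the almost sure growth rate of a switched linear
system by optimizing multiple Lyapunov functions on a stochastic graph or on its
lifts. We determine how accurately this optimization can be carried out for
quadratic norms on strongly connected graphs. Let
$\kappa=\sqrt{2e^{\gamma}}\approx1.887$, where $\gamma$ is Euler's constant. The
optimal quadratic bound is within a factor $\kappa$ of an optimally rescaled mean
square growth rate, and equals it if no node has more than two outgoing edges. For
rational data and fixed $K$, $R$, this leads to polynomial-time approximations
within $\kappa^{1/K}+\eps$ for the $K$-step lift and $\kappa+\eps$ for the path
lift of degree $R$. Our main result is that both constants are optimal unless
$\mathrm{P}=\mathrm{NP}$, when the dimension and the number of modes are part of
the input. This holds already for uniform i.i.d.\ switching. For the unlifted graph
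and the step lifts it holds for rank-one matrices, whose true growth rate has a
closed form.
\end{abstract}

\section{Introduction}
Consider matrices $\cA=(A_1,\dots,A_M)$ in $\R^{n\times n}$ and the system
\begin{equation}\label{eq:sys}
x(k+1)=A_{\sigma_k}x(k),\qquad k\in\mathbb N,
\end{equation}
where $\sigma$ is the sequence of labels read along a random walk on a finite graph
$\cG$. Mean square stability of \eqref{eq:sys} is decided by linear matrix
inequalities \cite{CF93}. Almost sure stability is governed by the
\emph{probabilistic spectral radius} $\rho_0$, the exponential of the largest
Lyapunov exponent, which cannot be computed in general \cite{TB97}.

One therefore looks for upper bounds. Following work of Fang \cite{Fang97} and
Protasov \cite{Pro11}, Della Rossa and Jungers \cite{DJ22} attach a Lyapunov
function to each node of $\cG$ and ask for a decrease in geometric mean. With
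quadratic norms, the best rate certified in this way is a number
$\rQ(\cA,\cG)\ge\rho_0$. They tighten it by two expansions of the graph, the
\emph{step lift} and the \emph{path lift}. At every level the method has to compute
or approximate $\rQ$, and \cite{DJ22} leaves the numerical side of this task to
future work. For worst case stability the corresponding task reduces to semidefinite
programming \cite{PEDJ16}. Here it is a minimization over the norms of a nonconcave
maximization over the state.

For \emph{fixed} norms the inner maximization is well understood. Its semidefinite
relaxation is used to bound Lyapunov exponents in \cite{PJ13,SFR21}. Barvinok
\cite{Bar14} showed that the relaxation loses only a constant factor, and Yuan and
Parrilo \cite{YP21} found the best constant. In our normalization it is
\begin{equation}\label{eq:kappa}
\kappa:=\exp(-\E\log|g|)=\sqrt{2e^\gamma}=1.887\ldots,\qquad g\sim\mathcal N(0,1).
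\end{equation}
Ebrahimnejad, Nagda and Oveis Gharan \cite{ENO24} proved that beating this factor is
NP-hard. These results do not settle the complexity of $\rQ$ in either direction.
The relaxed bound still has to be minimized over the norms, a difficulty pointed
out in \cite{PJ13}. Also, a hard instance of the inner problem need not stay hard
when the norm is free, since a quadratic norm can be inflated along a few bad
directions at almost no cost.

We solve the full problem. We show that $\rQ$ is within a factor $\kappa$ of the
mean square growth rate of an optimally rescaled system (Theorem~\ref{thm:ms}), and
that this rate can be approximated in polynomial time (Theorem~\ref{thm:alg}). This
gives approximation factors arbitrarily close to $\kappa^{1/K}$ for the $K$-step
lift and to $\kappa$ for the path lift of degree $R$. The main result
(Theorem~\ref{thm:hard}) is that, unless $\mathrm P=\mathrm{NP}$, neither constant
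can be lowered for any fixed $K$ or $R$. The hard instances have singular matrices,
and their dimension and number of modes grow. They are built so that the bad
directions are hard to detect but have a known covariance. The system can then send
the state back into those directions, and inflating the norm no longer helps.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:ms} gives the
comparison with mean square stability and the algorithm, and Section~\ref{sec:hard}
proves the lower bounds. Section~\ref{sec:num} revisits the example of \cite{DJ22}.

\section{Preliminaries}\label{sec:prelim}
We write $|x|$ for the Euclidean norm and $|x|_Q=\sqrt{x^\top Qx}$, and we set
$\log0=-\infty$. An expectation over a finite list refers to the uniform
distribution. An algorithm \emph{approximates $\rho$ within $\alpha$} if it returns
a number in $[\rho,\alpha\rho]$. Inputs to algorithms are rational and written in
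binary.

\subsection{Stochastic Graphs and Their Lifts}
The three definitions in this section are taken from \cite{DJ22}.

\begin{defn}
A \emph{stochastic graph} $\cG=(S,E,p)$ has a finite node set $S$, labeled edges
$E\subset S\times S\times\{1,\dots,M\}$ and probabilities $p:E\to(0,1]$. For each
node $a$, the probabilities sum to one over the set $E_a$ of edges leaving $a$.
\end{defn}

For $e=(a,b,i)$ we put $\en(e)=b$ and $A_e=A_i$. For a path $q=(e_1,\dots,e_k)$ we
put $|q|=k$, $p(q)=p(e_1)\cdots p(e_k)$ and $A(q)=A_{e_k}\cdots A_{e_1}$.
\emph{Throughout, $\cG$ is strongly connected.} Let $\xi$ be its invariant
distribution, and let $\omega_e=\xi(a)p(e)$ be the frequency of the edge $e\in E_a$.
Then $\log\rho_0=\lim_k\frac1k\E\log\|A(q)\|$, where $q$ is a stationary random path
of length $k$. \emph{Uniform i.i.d.\ switching} means one node with $M$ equally
likely loops, one for each label.

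\begin{defn}[Lifts]
The \emph{$K$-step lift} $(\cA^K,\cG^K)$ has node set $S$. For each word of length
$K$ that labels some path from $a$ to $b$, it has an edge from $a$ to $b$ carrying
the corresponding matrix product and the total probability of these paths. The
\emph{path lift} $\cG_R$ has the paths of length $R$ as nodes. Each path
$(e_1,\dots,e_{R+1})$ gives an edge from $(e_1,\dots,e_R)$ to $(e_2,\dots,e_{R+1})$,
with the label and probability of $e_{R+1}$. We set $\cG_0=\cG$.
\end{defn}

\subsection{Quadratic Lyapunov Multi-Functions}
\begin{defn}
The number $\rQ(\cA,\cG)$ is the infimum of the $\rho>0$ for which some family
$Q=(Q_a)_{a\in S}$ of positive definite matrices satisfies
\begin{equation}\label{eq:lmf}
\prod_{e\in E_a}|A_ex|_{Q_{\en(e)}}^{\,p(e)}\le\rho\,|x|_{Q_a}
\qquad\forall a\in S,\ \forall x\in\R^n .
\end{equation}
\end{defn}

By \cite{DJ22}, both $\rQ(\cA^K,\cG^K)^{1/K}$ and $\rQ(\cA,\cG_R)$ lie between
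$\rho_0$ and $\rQ(\cA,\cG)$. It is convenient to average \eqref{eq:lmf} over the
nodes. Put
\[
\phi_a(Q):=\sup_{x\ne0}\sum_{e\in E_a}p(e)\log\frac{|A_ex|_{Q_{\en(e)}}}{|x|_{Q_a}} .
\]

\begin{lemma}\label{lem:avg}
$\log\rQ(\cA,\cG)=\inf_{Q\succ0}\sum_a\xi(a)\phi_a(Q)$.
\end{lemma}
\begin{proof}
The left side is $\inf_Q\max_a\phi_a(Q)$, so it is at least the right side.
Conversely, take real numbers $u_a\ge\phi_a(Q)$ and let $\bar u=\sum_a\xi(a)u_a$.
The transition matrix $P$ of $\cG$ is irreducible, so $u-\bar u\mathbf1=(I-P)w$ for
some $w\in\R^S$. Replacing each $Q_a$ by $e^{2w_a}Q_a$ turns $\phi_a$ into
$\phi_a+(Pw)_a-w_a\le\bar u$.
\end{proof}

\begin{example}[Product systems]\label{ex:product}
Take two finite lists of nonzero vectors of $\R^n$, with generic members $z$ and
$v$. Their \emph{product system} has one mode $zv^\top$ for each pair, and uniform
i.i.d.\ switching. With $h(x):=\exp\E_v\log|v^\top x|$, at the only node we have
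\begin{equation}\label{eq:phi1}
\phi(Q)=\E_z\log|z|_Q+\log\sup_{x\neq0}\frac{h(x)}{|x|_Q}.
\end{equation}
This expression is invariant under scaling of $Q$, so
\begin{equation}\label{eq:prod}
\log\rQ=\inf\bigl\{\E_z\log|z|_Q\ :\ Q\succ0,\ h(x)\le|x|_Q\ \ \forall x\bigr\}.
\end{equation}
A product of $k$ modes equals
$z_k(v_k^\top z_{k-1})\cdots(v_2^\top z_1)v_1^\top$. Hence, as in \cite{AP19},
\begin{equation}\label{eq:rho0}
\log\rho_0=\E_{v,z}\log|v^\top z| .
\end{equation}
\end{example}

\section{Quadratic Bounds and Mean Square Stability}\label{sec:ms}
For $c\in(0,\infty)^E$, define an operator on $(\R^{n\times n})^S$ by
\[
(\cT_cQ)_a:=\sum_{e\in E_a}p(e)\,c_e\,A_e^\top Q_{\en(e)}A_e .
\]
Its spectral radius satisfies the classical identity (see \cite{CF93})
\begin{equation}\label{eq:spr}
\spr\cT_c=\inf\{r>0:\ \cT_cQ\preceq rQ\text{ for some }Q\succ0\}.
\end{equation}
Indeed, for $r>\spr\cT_c$ one can take $Q=\sum_kr^{-k}\cT_c^kI$. Conversely,
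$\cT_cQ\preceq rQ$ gives
$\sum_{|q|=k}p(q)\|A(q)\|^2\prod_{e\in q}c_e=O(r^k)$, and so $\|\cT_c^k\|=O(r^k)$.

\begin{defn}[Rescaled Mean Square Radius]
We define $\rho_*(\cA,\cG)\ge0$ by
\[
\rho_*(\cA,\cG)^2:=\inf_{c\in(0,\infty)^E}\ \spr(\cT_c)\prod_{e\in E}c_e^{-\omega_e}.
\]
\end{defn}

Multiplying the matrix on each edge $e$ by $\sqrt{c_e}$, with
$\prod_ec_e^{\omega_e}=1$, does not change $\rho_0$. The number $\rho_*$ is the
infimum of the mean square growth rates of these rescaled systems. The idea of
improving a moment bound by such weights is known in statistical physics as
constrained annealing \cite{SP93}.

\subsection{Comparison of the Two Radii}
\begin{thm}\label{thm:ms}
For every $\cA$ and every strongly connected $\cG$,
\[
\rQ(\cA,\cG)\le\rho_*(\cA,\cG)\le\kappa\,\rQ(\cA,\cG),
\]
and no smaller constant works for all systems. If $|E_a|\le2$ for all $a\in S$, then
$\rQ(\cA,\cG)=\rho_*(\cA,\cG)$.
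\end{thm}

At each node the proof uses the duality and Gaussian rounding of
\cite{Bar14,YP21}, and the exactness for two forms observed in \cite{YP21}. We
include the arguments because our weights are unequal.

\begin{proof}
If $\cT_cQ\preceq rQ$, concavity of the logarithm gives
$2\phi_a(Q)\le\log r-\sum_{e\in E_a}p(e)\log c_e$. Lemma~\ref{lem:avg} and
\eqref{eq:spr} then give $\rQ\le\rho_*$.

For the second inequality we may assume that all $A_e$ are nonzero, since otherwise
$c_e\to\infty$ shows that $\rho_*=0$. Let $Q,\rho$ satisfy \eqref{eq:lmf} and put
$B_e=A_e^\top Q_{\en(e)}A_e$. For each node $a$, let $X_a$ maximize
\[
\Psi_a(X)=\sum_{e\in E_a}p(e)\log\tr(B_eX)
\quad\text{subject to}\quad X\succeq0,\ \tr(Q_aX)=1,
\]
and set $c_e=1/\tr(B_eX_a)$ for $e\in E_a$. If $|x|_{Q_a}=1$, the derivative of
$\Psi_a$ at $X_a$ towards $xx^\top$ is nonpositive, that is,
$\sum_{e\in E_a}p(e)c_e\,x^\top B_ex\le1$. Thus $\cT_cQ\preceq Q$, and
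\begin{equation}\label{eq:Psi}
2\log\rho_*\le\sum_a\xi(a)\Psi_a(X_a).
\end{equation}
Now let $x\sim\mathcal N(0,X_a)$. Then $c_e\,x^\top B_ex$ is a convex combination of
squares of standard Gaussian variables, so
$\E\log(c_e\,x^\top B_ex)\ge-2\log\kappa$ by concavity. Also
$\E\log|x|_{Q_a}^2\le0$. Taking logarithms and expectations in \eqref{eq:lmf} gives
$\Psi_a(X_a)\le2\log(\kappa\rho)$, and \eqref{eq:Psi} gives $\rho_*\le\kappa\rho$.

Suppose that $E_a=\{e,f\}$, possibly with $e=f$. The symmetric matrix
$X_a^{1/2}(c_eB_e-Q_a)X_a^{1/2}$ has trace zero, so it has zero diagonal in some
orthonormal basis $(y_k)$. The vectors $x_k=X_a^{1/2}y_k$ satisfy
$\sum_kx_kx_k^\top=X_a$ and $c_e\,x_k^\top B_ex_k=|x_k|^2_{Q_a}$. By averaging, some
nonzero $x_k$ also satisfies $c_f\,x_k^\top B_fx_k\ge|x_k|_{Q_a}^2$. At this vector,
\eqref{eq:lmf} gives $\Psi_a(X_a)\le2\log\rho$. If this applies to every node, then
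$\rho_*\le\rho$.

To see that $\kappa$ is optimal, take the product system whose two lists both
consist of unit vectors $u_1,\dots,u_N$. If $\cT_cQ\preceq rQ$, take the trace
against $Q^{-1}$. The arithmetic--geometric mean inequality and
$|u|_Q|u|_{Q^{-1}}\ge1$ give
\[
rn\ge\E_{i,j}\,c_{ij}|u_i|_Q^2|u_j|_{Q^{-1}}^2\ge\prod_{i,j}c_{ij}^{1/N^2}.
\]
So $\rho_*\ge n^{-1/2}$. On the other hand, $Q=I$ gives
$\rQ\le\max_{|x|=1}h(x)$. Let the $u_i$ equidistribute on the sphere as
$N\to\infty$. For $\eta>0$, the averages of $\log\max(|u_i^\top x|,\eta)$ converge
uniformly in the unit vector $x$. Letting $\eta\to0$ yields
$\limsup_N\log\rQ\le\E\log|\theta_1|$, with $\theta$ uniform on the sphere. Writing
$\theta$ as a normalized Gaussian vector shows that this equals
$-\log\kappa-\frac12\log n+o(1)$ as $n\to\infty$.
\end{proof}

\subsection{Computing the Rescaled Radius}
The problem defining $\rho_*$ is convex in $\log c$. Some care is needed because the
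infimum may be zero or unattained, and our bound on the required size of $\log c$ is
exponential.

\begin{thm}\label{thm:alg}
For rational $\cA$ and strongly connected rational $\cG$, the number
$\rho_*(\cA,\cG)$ can be approximated within $1+\eps$ in time polynomial in the
input length and $1/\eps$.
\end{thm}
\begin{proof}
We may assume that $1/\eps\ge10$ is an integer. Write $c_e=2^{t_e}$ and
$\lg=\log_2$. It suffices to decide whether $\rho_*=0$ and, if not, to find
$\lg\rho_*^2$ up to $O(\eps)$.

\emph{Step 1: a convex substitute.} Let $D=|S|n^2$. For a $D\times D$ matrix $T$ and
$s=\max_{1\le j\le D}|\tr T^j|^{1/j}$, we have $s/D\le\spr T\le2s$. The upper bound
holds because, by Newton's identities, the $j$th coefficient of the characteristic
polynomial has modulus at most $s^j$. Apply this to $T=\cT_c^k$ with
$k=\lceil\lg(2D)/\eps\rceil$. For every $t$, the function
\[
G(t):=\max_{j\in\{k,2k,\dots,Dk\}}\frac1j\lg\tr\cT_c^j-\langle\omega,t\rangle
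=\max_j\frac1j\lg\sum_{|q|=j}\alpha_q2^{j\ell_q(t)}
\]
is then within $\eps$ of $\lg\spr\cT_c-\langle\omega,t\rangle$. Here $q$ runs over
the closed paths with $\alpha_q:=p(q)(\tr A(q))^2>0$, and
$\ell_q(t):=\frac1{|q|}\sum_{e\in q}t_e-\langle\omega,t\rangle$, with edges counted
with multiplicity. If there is no such path, which we can detect at $t=0$, then
$\rho_*=0$. Otherwise $G$ is finite and convex, and we need $\inf G$.

\emph{Step 2: localization.} From the input we compute an integer $B$ of polynomial
magnitude with $\alpha_q\ge2^{-B|q|}$ and $\sum_{|q|=j}\alpha_q\le2^{Bj}$. Then
$|G-\max_q\ell_q|\le B$. Since the $\ell_q$ are linear, either $\inf G=-\infty$ or
$|\inf G|\le B$. Put $G_*=\max(\inf G,-B-2)$ and choose $t$ with
$G(t)\le G_*+\eps$. Note that $\ell_q(t)\le2B+1$.

Let $b_q$ be $\max(\ell_q(t),-2B-2)$, rounded up to a multiple of $\eps$. The system
of inequalities $\ell_q(t')\le b_q$ is feasible, and each inequality has polynomial
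encoding length. By Cramer's rule applied to a minimal face, it has a solution with
$\|t'\|_\infty\le H$, where $H$ is computable and has polynomially many bits. For
this solution,
\[
\sum_{|q|=j}\alpha_q2^{j\ell_q(t')}\le2^{j\eps}\bigl(2^{jG(t)}+2^{-j(B+2)}\bigr).
\]
As $1/j\le\eps$, we get $G(t')\le G_*+3\eps$. So it suffices to minimize $G$ over
this box with error $\eps$. A value below $-B-1$ means that $\rho_*=0$, and any
other value is within $4\eps$ of $\inf G$.

The ellipsoid method minimizes a convex function over a box in polynomial time,
given an oracle that evaluates the function to any requested number of bits
\cite[Theorem~4.3.13]{GLS88}. It remains to provide the oracle.

\emph{Step 3: evaluation.} We store weights in floating point, with exponents of
polynomial length. For a path $q$ from $a$ to $b$, let $\cT_q$ send $Q$ to the
family with $A(q)^\top Q_bA(q)$ at $a$ and zero elsewhere. For $|q|\le Dk$ this is a
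rational matrix of polynomial size. Every product of such operators has nonnegative
trace.

We represent each successive power of $\cT_c$ as a sum $\sum_qw_q\cT_q$ with
$w_q\ge0$ and at most $D^2$ terms. After each multiplication by $\cT_c$, we restore
this bound by repeating Carath\'eodory's step: find an exact rational relation
$\sum_q\beta_q\cT_q=0$ with some $\beta_q>0$, and replace $w_q$ by
$w_q-\beta_q\min_{\beta_{q'}>0}w_{q'}/\beta_{q'}$. Each new weight is a difference
of two rational multiples of powers of two. Such numbers can be compared exactly,
and subtracted with relative error $2^{-b}$, in time polynomial in $b$ and their
length: compute exactly if the exponents are close, and otherwise neglect the
smaller term.

The exact step does not change the operator. Since all traces are nonnegative,
rounding the weights changes the final value of $\tr\cT_c^j$ by a factor
$1\pm2^{-b}$ at most. There are polynomially many roundings, so a polynomial $b$
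gives the requested accuracy.
\end{proof}

\begin{cor}\label{cor:alg}
Fix $K\ge1$, $R\ge0$ and $\eps>0$. For rational $\cA$ and strongly connected
rational $\cG$, one can approximate in polynomial time $\rQ(\cA^K,\cG^K)^{1/K}$
within $\kappa^{1/K}+\eps$, and $\rQ(\cA,\cG_R)$ within $\kappa+\eps$. If
$|E_a|\le2$ for all $a$, the second factor can be replaced by $1+\eps$.
\end{cor}
\begin{proof}
Both lifts have polynomial size. The graph $\cG_R$ is strongly connected and has the
same largest out-degree as $\cG$. The graph $\cG^K$ has the positive invariant
distribution $\xi$, so it is a disjoint union of strongly connected graphs, and
$\rQ$ is the maximum over them. Apply Theorems~\ref{thm:ms} and~\ref{thm:alg}.
\end{proof}

\section{Limits of Approximation on Graph Lifts}\label{sec:hard}
We now show that the constants in Corollary~\ref{cor:alg} are optimal.

\begin{thm}\label{thm:hard}
Assume $\mathrm P\neq\mathrm{NP}$ and fix $K\ge1$, $R\ge0$. Consider rational
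systems with uniform i.i.d.\ switching, with $n$ and $M$ part of the input.
\begin{enumerate}
\item For no constant $\alpha<\kappa^{1/K}$ can $\rQ(\cA^K,\cG^K)^{1/K}$ be
approximated within $\alpha$ in polynomial time. This holds even if all matrices
have rank one and $\rho_0>0$.
\item For no constant $\alpha<\kappa$ can $\rQ(\cA,\cG_R)$ be approximated within
$\alpha$ in polynomial time.
\end{enumerate}
\end{thm}

Sections~\ref{sec:cov} and~\ref{sec:unlifted} treat the unlifted graph, and
Sections~\ref{sec:step} and~\ref{sec:path} transfer the result to the lifts. We use
three results from complexity theory.
\begin{itemize}
\item \emph{PCP theorem} \cite{ALMSS98}. For some $\delta_0>0$, it is NP-hard to
distinguish satisfiable 3-CNF formulas, with three distinct variables per clause,
from \emph{far} ones, for which every assignment violates at least a fraction
$\delta_0$ of the clauses.
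\item \emph{Parallel repetition} \cite{Raz98}. If a two-prover one-round game has
value at most $1-\delta$, its $r$-fold parallel repetition has value at most
$\theta^r$, where $\theta<1$ depends only on $\delta>0$ and on the sizes of the
answer sets.
\item \emph{Small sample spaces} \cite{ABI86}. In time polynomial in $n$ one can
build a list of vectors in $\{\pm1\}^n$ such that any four coordinates of a random
member are independent and uniform.
\end{itemize}

\subsection{Hard Directions with a Known Covariance}\label{sec:cov}
We first need a constraint system whose solutions, if there are any, can be
randomized so as to have known pairwise marginals. This is a weak form of zero
knowledge \cite{DFKNS92}. The construction combines Shamir's secret sharing
\cite{Sha79} with the idea of checking the views of several parties \cite{IKOS07}.

\begin{lemma}\label{lem:zk}
A 3-CNF formula can be turned in polynomial time into a list of constraints over
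$\F_8$, each with $81$ variables and $8^{68}$ solutions, with the following
properties. If the formula is far, every assignment violates at least a fraction
$\delta_0/7$ of the constraints. If it is satisfiable, there is a random assignment
that satisfies all constraints and whose restriction to the variables of any two
constraints is uniform on their common solutions.
\end{lemma}
\begin{proof}
For each Boolean variable $x$, introduce seven variables $x_\alpha$,
$\alpha\in\F_8^*$. They are the values of a unique polynomial $P_x$ of degree at
most $6$. The sum $\sum_\alpha\alpha^k$ is $1$ if $7\mid k$ and $0$ otherwise. So a
polynomial $P$ of degree at most $6$ has $\sum_\alpha P(\alpha)=P(0)$, and it has
degree at most $2$ if and only if $\sum_\alpha\alpha^kP(\alpha)=0$ for
$k=1,\dots,4$.

For a clause on $x,y,z$, let $\Phi(x,y,z)$ be the product of three factors, of the
form $x-1$ for a positive literal and $x$ for a negative one. Put
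\[
H_\alpha=\Bigl(\Phi(x_\alpha,y_\alpha,z_\alpha),\
(\alpha^kx_\alpha,\alpha^ky_\alpha,\alpha^kz_\alpha)_{k=1}^4\Bigr)\in\F_8^{13}.
\]
Then $\sum_\alpha H_\alpha=0$ if and only if $P_x,P_y,P_z$ have degree at most $2$
and $\Phi(P_x(0),P_y(0),P_z(0))=0$. For this clause, introduce new variables
$f_{\alpha\beta}=f_{\beta\alpha}\in\F_8^{13}$, $\alpha\neq\beta$, and the seven
constraints
\begin{equation}\label{eq:flow}
\sum_{\beta\ne\alpha}f_{\alpha\beta}=H_\alpha,\qquad\alpha\in\F_8^* .
\end{equation}
Each has $3+6\cdot13=81$ scalar variables and $8^{68}$ solutions. If all seven hold,
then $\sum_\alpha H_\alpha=0$, and the clause is satisfied when each $x$ is declared
true exactly if $P_x(0)=1$. This proves the claim for far formulas.

Given a satisfying $0/1$ assignment, choose the $P_x$ independently and uniformly
among polynomials of degree at most $2$ with $P_x(0)=x$. On a complete graph in
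characteristic two, the sums of the edge values at the vertices can be prescribed
whenever their total is zero. So \eqref{eq:flow} is solvable, and we choose a
uniform solution independently for each clause.

Consider two constraints, with indices $\alpha,\alpha'$. The values of the $P_x$ on
$\{\alpha,\alpha'\}$ are independent and uniform. Given all the $P_x$, every
solution in $f$ of these two constraints extends to a full solution, by the same
fact applied to the remaining vertices. Restriction is therefore a surjective affine
map, and the $f$-variables of the two constraints are uniform on their solution set.
The size of this set does not depend on the $P_x$. The joint distribution is thus
uniform.
\end{proof}

We insert this system into the reduction of Guruswami, Raghavendra, Saket and Wu
\cite{GRSW16} and of Bri\"et, Regev and Saket \cite{BRS15}, which rests on Khot's
smooth games \cite{Kho02} and was extended to geometric means in \cite{ENO24}. The
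argument for far formulas follows theirs. The additional property we need is case
(A) below.

\begin{lemma}\label{lem:cov}
Fix $0<\eps\le1/20$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm
can distinguish the following two cases for a rational $N\times N$ matrix
$C\succeq0$ with unit diagonal.
\begin{enumerate}
\item[(A)] $C=\E\,ss^\top$ for some random vector $s\in\{\pm1\}^N$.
\item[(B)] Every $y$ in the range of $C$ satisfies
$\exp\E_i\log|y_i|\le e^\eps\kappa^{-1}(\E_i\,y_i^2)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The game.} Apply Lemma~\ref{lem:zk} to a formula, and let $L_\Gamma$ be the
solution set of a constraint $\Gamma$. Let $r\le T$ be constants, chosen below in
terms of $\eps$. The first prover receives a uniform tuple
$u=(\Gamma_1,\dots,\Gamma_T)$ and answers a label in $L_u=\prod_tL_{\Gamma_t}$. The
second prover receives the tuple $u'$ obtained by choosing $r$ positions at random
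and replacing each of these constraints by a random one of its variables. It answers
a label in $L_{u'}$, that is, a solution for each constraint and a value for each
variable. The provers win if the restriction map $\pi_{uu'}:L_u\to L_{u'}$ sends the
first answer to the second.

The fibers of $\pi_{uu'}$ have size at most $F:=8^{81r}$. For fixed $u$, two
distinct labels have the same image with probability at most $r/T$. If the formula
is far, the game with $r=T=1$ has value at most $1-\delta_0/567$. Conditioning on
the $r$ positions and on the other constraints shows that the general game then has
value at most $\theta^r$, for an absolute constant $\theta<1$.

\emph{The matrix.} The indices are the pairs $(u,\zeta)$ with
$\zeta\in\{\pm1\}^{L_u}$. Their number $N$ is polynomial, and each $u$ occurs
equally often. Let $U\subset\R^N$ be the space of vectors
$y(u,\zeta)=\langle b_u,\zeta\rangle$, with $b_u\in\R^{L_u}$, for which there exist
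$b_{u'}\in\R^{L_{u'}}$ satisfying
\[
b_{u'}(k)=\sum_{l:\,\pi_{uu'}(l)=k}b_u(l)
\qquad\text{for all question pairs $(u,u')$ and all $k\in L_{u'}$.}
\]
Let $\mu_{\Gamma\tilde\Gamma}$ be the uniform distribution on the pairs in
$L_\Gamma\times L_{\tilde\Gamma}$ that agree on shared variables (zero if there is
no such pair). Define
\[
C_{(u,\zeta),(\tilde u,\tilde\zeta)}:=\sum_{l\in L_u}\sum_{\tilde l\in L_{\tilde u}}
\zeta(l)\tilde\zeta(\tilde l)\prod_{t=1}^T\mu_{\Gamma_t\tilde\Gamma_t}(l_t,\tilde l_t).
\]
This matrix is computable in polynomial time.

\emph{Satisfiable formulas.} Take independent copies $\sigma_1,\dots,\sigma_T$ of
the random assignment of Lemma~\ref{lem:zk}. Put $l_u=(\sigma_t|_{\Gamma_t})_t$ and
$s(u,\zeta)=\zeta(l_u)$. Then $C=\E\,ss^\top$, so (A) holds. Moreover $s\in U$, with
$b_u$ the indicator of $l_u$. Hence $C$ is positive semidefinite, has unit diagonal,
and has range contained in $U$. We test these three properties in polynomial time,
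and declare the formula unsatisfiable if one fails. It remains to prove the
inequality in (B) for all $y\in U$ when the formula is far.

\emph{Far formulas.} Normalize $\E_i\,y_i^2=\E_u|b_u|^2=1$, and put
$\psi(b)=\E_\zeta\log|\langle b,\zeta\rangle|$. We always have
$\psi(b)\le\log|b|\le(|b|^2-1)/2$. There is a $\tau>0$, depending only on $\eps$,
such that
\[
\psi(b)\le\log|b|-\log\kappa+\eps/2
\qquad\text{if }|b|\ge1/4\text{ and }\|b\|_\infty<3\tau .
\]
To see this, choose $\eta>0$ with $\E\log\max(|g|,\eta)<-\log\kappa+\eps/2$, and
apply Lindeberg's central limit theorem to $\langle b,\zeta\rangle/|b|$. The
truncated logarithms are uniformly integrable because the second moments equal one.
We also have $\log t\le(t^2-1)/2-\log\kappa$ for $t\notin[1/4,2]$, since
$\log\kappa<0.64$.

Call $u$ \emph{heavy} if $|b_u|\le2$ and $\|b_u\|_\infty\ge3\tau$. Every other $u$
satisfies $\psi(b_u)\le(|b_u|^2-1)/2-\log\kappa+\eps/2$. Therefore
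\begin{equation}\label{eq:heavy}
\E_i\log|y_i|=\E_u\psi(b_u)\le-\log\kappa+\eps/2+\bP(u\text{ is heavy}).
\end{equation}
Let the first prover answer a label maximizing $|b_u(l)|$. Let the second answer a
uniform element of $\{k:|b_{u'}(k)|\ge2\tau\}$, if this set is nonempty. For heavy
$u$, at most $4F^2/\tau^2$ labels satisfy $|b_u(l)|\ge\tau/F$. If
$T\ge r(4F^2/\tau^2)^2$, these labels have distinct images with probability at least
$1/2$. The other labels contribute at most $\tau$ to the sum over any fiber. So, on
this event, the second prover's set contains the image of the first answer. Each of
its elements also has a preimage with $|b_u(l)|\ge\tau$, so it has at most
$4/\tau^2$ elements. Thus
\[
\theta^r\ge\bP(u\text{ is heavy})\,\tau^2/8 .
\]
Choose $r$ with $8\theta^r/\tau^2\le\eps/2$, and then $T$ as above. Now
\eqref{eq:heavy} gives (B).
\end{proof}

\subsection{The Unlifted Graph}\label{sec:unlifted}
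The next result turns $C$ into a switched system. Its main point is a lower bound
that holds for every quadratic norm, however ill-conditioned.

\begin{prop}\label{prop:sys}
Fix a rational $0<\eps\le1/20$. From a rational $C\succeq0$ with unit diagonal one
can construct in polynomial time a product system with $\rho_0>0$ such that
\[
\rQ\ge e^{-7\eps}\ \text{ in case (A)},\qquad
\rQ\le e^{2\eps}/\kappa\ \text{ in case (B)}.
\]
\end{prop}
\begin{proof}
\emph{Construction.} Compute a rational matrix $W_0$ with $W_0W_0^\top=C$. To do so,
use an $LDL^\top$ factorization, and write each pivot $a/b=ab/b^2$ as a sum of
rational squares using the binary expansion of $ab$. Let $d$ be a common denominator
of the entries of $W_0$. No row of $C$ vanishes, so for some integer
$1\le t\le N^2$ the vector $C(1,t,\dots,t^{N-1})^\top$ has no zero entry. Let $y_0$
be a nonzero rational multiple of it with $\|y_0\|_\infty\le\min(\eps,1/(2d))$. Put
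$W=[W_0\ \ y_0]$, and let $J$ be its number of columns.

The matrix $W$ has the same range as $C$. For a sign vector $z$, each entry of $Wz$
is a multiple of $1/d$ plus or minus an entry of $y_0$. So each row $w^\top$ of $W$
satisfies
\begin{equation}\label{eq:rows}
|w|^2\le1+\eps^2,\qquad e^{-\Lambda}\le|w^\top z|\le2J\quad\text{for all sign vectors }z,
\end{equation}
with a computable integer $\Lambda\ge1$ of polynomial magnitude. Set
\[
\tau=\frac{\eps^3}{4\Lambda},\qquad\beta=\frac\eps{2J},\qquad
\Lambda'=\Lambda+1+\frac1\beta,\qquad m=\Bigl\lceil\frac{2\Lambda'}{\tau\eps^3}\Bigr\rceil,
\qquad n=mJ .
\]
Let $v^\top$ run over the rows of the block diagonal matrix $I_m\otimes W$. Let $z$
run over a polynomial list of sign vectors in $\R^n$ with four-wise independent
uniform coordinates. We take the product system of these two lists. The vectors $v$
satisfy \eqref{eq:rows}, so $\rho_0>0$ by \eqref{eq:rho0}. Since
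$\|W^\top W\|\le2N$, we also have
\begin{equation}\label{eq:spread}
\E_v\,vv^\top\preceq\frac2mI .
\end{equation}

\emph{Case (B).} Apply (B) in each block, and the arithmetic--geometric mean
inequality across blocks. This gives $h(x)^2\le x^\top Q_0x$ with
$Q_0=e^{2\eps}\kappa^{-2}\,\E_v\,vv^\top$. Use $Q_0+\eta I$ in \eqref{eq:prod} and
let $\eta\to0$. By Jensen's inequality,
$\log\rQ\le\frac12\log\tr Q_0\le2\eps-\log\kappa$.

\emph{Case (A).} We may take $s$ symmetric. It lies in the range of $C$ almost
surely. With $W_0^+$ the pseudoinverse, the vector $(W_0^+s,0)$ is mapped to $s$ by
$W$, has mean zero, and has an orthogonal projection as covariance. Stacking $m$
independent copies gives a random $x\in\R^n$ with
\begin{equation}\label{eq:flat}
\E\,xx^\top\preceq I,\qquad|v^\top x|=1\quad\text{for every }v .
\end{equation}
Let $Q\succ0$ satisfy $h\le|\cdot|_Q$. By \eqref{eq:prod}, we must show that
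$\E_z\log|z|_Q\ge-7\eps$. We may assume that some $z_0$ in the list has
$|z_0|_Q\le1$. Let $Q'\preceq Q$ be obtained by replacing each eigenvalue $\lambda$
of $Q$ by $\min(\lambda,\tau)$. We claim that
\begin{equation}\label{eq:trace}
\tr Q'\ge1-7\eps .
\end{equation}

To prove this, assume $\tr Q'\le1$. The spectral projection $\Pi$ of $Q$ for the
eigenvalues at least $\tau$ then has rank at most $1/\tau$. Let
\[
x'=x-\Pi x+\vartheta z_0,
\]
with $\vartheta$ uniform on $[-\beta,\beta]$ and independent of $x$. By
\eqref{eq:flat}, $\E|x'|_Q^2\le\tr Q'+\eps$. By \eqref{eq:spread} and
\eqref{eq:flat}, $\E_{v,x}(v^\top\Pi x)^2\le2/(m\tau)$. So the event
$|v^\top\Pi x|>\eps$, which does not involve $\vartheta$, has probability at most
$\eps/\Lambda'$. Outside this event, $|v^\top x'|\ge1-2\eps$ by \eqref{eq:rows} and
\eqref{eq:flat}. On it, we use the fact that among intervals of a given length, the
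mean of $\log|\cdot|$ is smallest on the one centered at zero:
\[
\E_\vartheta\log|v^\top x'|\ge\log(\beta|v^\top z_0|)-1\ge-\Lambda' .
\]
Combining these bounds with $h\le|\cdot|_Q$ and Jensen's inequality,
\[
\log(1-2\eps)-\eps\le\E\log h(x')\le\tfrac12\log(\tr Q'+\eps).
\]
Since $(1-2\eps)^2e^{-2\eps}\ge1-6\eps$, this proves \eqref{eq:trace}.

By four-wise independence, $z^\top Q'z$ has mean $\tr Q'\ge1/2$ and variance
$2\sum_{k\neq l}(Q'_{kl})^2\le2\tau\tr Q'$. By Chebyshev's inequality,
$|z|_Q^2\ge(1-\eps)\tr Q'\ge1-8\eps$ except with probability at most
$4\tau/\eps^2=\eps/\Lambda$. For the exceptional $z$ we still have
$|z|_Q\ge h(z)\ge e^{-\Lambda}$. Hence
$\E_z\log|z|_Q\ge\frac12\log(1-8\eps)-\eps\ge-7\eps$.
\end{proof}

An approximation of $\rQ$ within $\alpha<\kappa e^{-9\eps}$ would distinguish (A)
from (B). Since $\eps$ can be arbitrarily small, Lemma~\ref{lem:cov} gives the
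following.

\begin{cor}\label{cor:base}
Unless $\mathrm P=\mathrm{NP}$, for no constant $\alpha<\kappa$ can $\rQ$ be
approximated within $\alpha$ in polynomial time on rational product systems with
$\rho_0>0$.
\end{cor}

\begin{rmk}
Multiplying the matrices by $11/8$ shows that it is equally hard to distinguish
$\rQ\le0.73$ from $\rQ\ge1.37$. Deciding whether almost sure stability has a
quadratic certificate is therefore hard even with a wide margin. On the same
instances, $\rho_0$ itself is given by \eqref{eq:rho0}.
\end{rmk}

\subsection{The Step Lift}\label{sec:step}
\begin{proof}[Proof of Theorem~\ref{thm:hard}, item 1]
In a product system, a word of length $K$ maps $x$ to
$z_K(v_K^\top z_{K-1})\cdots(v_2^\top z_1)(v_1^\top x)$, where all $2K$ vectors are
independent. By \eqref{eq:phi1} and \eqref{eq:rho0}, passing to the $K$-step lift
adds $(K-1)\log\rho_0$ to $\phi(Q)$. Thus
\[
\rQ(\cA^K,\cG^K)=\rho_0^{K-1}\,\rQ(\cA,\cG).
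\]
When $\rho_0>0$, it can be computed from \eqref{eq:rho0} to any fixed relative
accuracy in polynomial time. An approximation of $\rQ(\cA^K,\cG^K)^{1/K}$ within
$\alpha<\kappa^{1/K}$ would therefore contradict Corollary~\ref{cor:base}.
\end{proof}

\subsection{The Path Lift}\label{sec:path}
In a product system the last label determines the direction of the state, so memory
reveals it. To prevent this we add a delay line. Write the modes of a product system
as $A_j=z_jv_j^\top$, and define $\widetilde A_j$ on $(\R^n)^{\otimes(R+1)}$ by
\[
\widetilde A_j(x_0\otimes x_1\otimes\dots\otimes x_R)
=(v_j^\top x_0)\;x_1\otimes\dots\otimes x_R\otimes z_j .
\]
For fixed $R$, the family $\widetilde\cA$ has polynomial size. Item 2 of
Theorem~\ref{thm:hard} is Corollary~\ref{cor:base} when $R=0$, and follows from it
and the next lemma when $R\ge1$.

\begin{lemma}
For every product system and every $R\ge1$,
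$\rQ(\widetilde\cA,\cG_R)=\rQ(\cA,\cG)$.
\end{lemma}
\begin{proof}
The nodes of $\cG_R$ are the words $w=(j_1,\dots,j_R)$, and the invariant
distribution is uniform. The edge labeled $j$ leads from $w$ to
$w'=(j_2,\dots,j_R,j)$. Put $z_w=z_{j_1}\otimes\dots\otimes z_{j_R}$.

Given a positive definite family $(Q_w)$ for the lift, define forms $\widehat Q_w$
on $\R^n$ by $|x|_{\widehat Q_w}=|x\otimes z_w|_{Q_w}$. Since
$\widetilde A_j(x\otimes z_w)=(v_j^\top x)\,z_{j_1}\otimes z_{w'}$, we have
\[
\phi_w\ge\log\sup_{x\ne0}\frac{h(x)}{|x|_{\widehat Q_w}}
+\E_j\log|z_{j_1}|_{\widehat Q_{w'}} .
\]
For uniform $w$ and $j$, the word $w'$ and the letter $j_1$ are uniform and
independent. So by \eqref{eq:phi1},
$\E_w\phi_w\ge\E_w\phi(\widehat Q_w)\ge\log\rQ(\cA,\cG)$. Lemma~\ref{lem:avg} gives
$\rQ(\widetilde\cA,\cG_R)\ge\rQ(\cA,\cG)$.

Conversely, let $Q\succ0$ satisfy $h\le|\cdot|_Q$, and let $0<\delta<1$. For each
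$j$, choose a basis that starts with $z_j$ and is orthonormal for $Q/|z_j|_Q^2$. Let
$P_t(j)$ be the form with matrix
$\operatorname{diag}(1,\delta^{-t},\dots,\delta^{-t})$ in this basis. Put
$Q_w=Q\otimes P_1(j_1)\otimes\dots\otimes P_R(j_R)$. Then
\[
\widetilde A_j^\top Q_{w'}\widetilde A_j
=|z_{j_1}|_Q^2\;v_jv_j^\top\otimes P_0(j_1)\otimes\dots\otimes P_{R-1}(j_R).
\]
By rescaling the product basis, we get a basis $(f_k)$ with $f_0=z_w$ that is
orthonormal for $\bigotimes_tP_t(j_t)$. In it, $\bigotimes_tP_{t-1}(j_t)$ is
diagonal, with entry $1$ at $f_0$ and entries at most $\delta$ elsewhere. If
$X=\sum_kx_k\otimes f_k$ has $|X|^2_{Q_w}=\sum_k|x_k|_Q^2=1$, it follows that
\[
|\widetilde A_jX|_{Q_{w'}}^2\le|z_{j_1}|_Q^2
\bigl((v_j^\top x_0)^2+\delta\,v_j^\top Q^{-1}v_j\bigr).
\]
Now $h(x_0)\le|x_0|_Q\le1$, and the geometric mean is uniformly continuous on
bounded sets. Hence $\limsup_{\delta\to0}\phi_w\le\log|z_{j_1}|_Q$. Averaging over
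$w$ and using Lemma~\ref{lem:avg} and \eqref{eq:prod} gives the reverse inequality.
\end{proof}

\section{Numerical Example}\label{sec:num}
The example of \cite[Section~5]{DJ22} has the matrices
\[
A_1=\begin{bmatrix}0.5&1\\0&0.5\end{bmatrix},\qquad
A_2=\begin{bmatrix}1&0\\0.1&1\end{bmatrix}.
\]
Its graph $\mathcal H$ has edges $(a,a,1)$, $(a,b,2)$, $(b,a,1)$, $(b,b,2)$, with
probabilities $\frac13,\frac23,\frac14,\frac34$ and frequencies
$\omega=\frac1{11}(1,2,2,6)$. The system is not mean square stable. A sufficient
condition used in \cite{DJ22} gives $\rQ(\cA,\mathcal H)\le1.002$, and almost sure
stability is certified there on lifts of $\mathcal H$.

Each node has two outgoing edges, so $\rQ=\rho_*$ by Theorem~\ref{thm:ms}. Take
\[
c=\tfrac15(12,4,9,4),\qquad
Q_a=\begin{bmatrix}100&230\\230&722\end{bmatrix},\qquad
Q_b=\begin{bmatrix}100&209\\209&582\end{bmatrix}.
\]
Exact arithmetic gives
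\[
Q_a-(\cT_cQ)_a=\frac1{375}\begin{bmatrix}476&560\\560&1200\end{bmatrix}\succ0,\qquad
Q_b-(\cT_cQ)_b=\frac1{1000}\begin{bmatrix}178&305\\305&3075\end{bmatrix}\succ0 .
\]
Therefore
\[
\rQ(\cA,\mathcal H)\le
\Bigl(\tfrac{12}5\bigl(\tfrac95\bigr)^2\bigl(\tfrac45\bigr)^8\Bigr)^{-1/22}<0.988 .
\]
Quadratic norms thus certify almost sure stability on $\mathcal H$ itself, without
a lift.

\section{Conclusion}
On strongly connected graphs, quadratic Lyapunov multi-functions give the rescaled
mean square bound up to the sharp factor $\sqrt{2e^\gamma}$. They give it exactly
for two-state Markov chains and all their path lifts. Unless
$\mathrm P=\mathrm{NP}$, no polynomial-time method has a better worst case guarantee
for the quadratic bound, at any fixed level of either lift. We have not determined
the approximation threshold for invertible or nonnegative matrices, or for a fixed
out-degree larger than two.

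\end{document}
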